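\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newcommand{\bA}{\mathbf A}
\newcommand{\RR}{\mathbf R}
\newcommand{\pp}{\mathbf p}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{An Exponential Sample Size Threshold for Least Squares Learning of the
$Q$-Matrix from a Saturated $T$-Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Xu and Ying (2011) estimate the $Q$-matrix of a DINA or DINO model by a
least squares fit to the frequencies of all item combinations, and study its
consistency for a fixed test. We ask how many subjects this method needs as
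the number $m$ of items grows. The number $k\ge2$ of attributes is fixed, the
parameters stay away from degenerate values, and the $Q$-matrix is complete,
with each attribute required by a positive fraction of the items. When slipping
and guessing probabilities are known and satisfy a mild discrimination
condition, a positive fraction of the estimated entries are wrong until the
sample size is exponential in $m$. Unless one attribute outweighs all the others
together, we find the exact exponent at which this failure turns into exact
recovery. In a standard example the threshold is about $1.30^m$. For $k\ge3$, an
exponential lower bound also holds when slipping and guessing are estimated by
the same criterion. The loss is due to the criterion: with three
single-attribute items per attribute, $O(\log m)$ subjects suffice for another
estimator.

\medskip
\noindent{\it Keywords:} Cognitive assessment, DINA model, DINO model, lower
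bound, minimum distance estimation, phase transition, sample size.
\end{abstract}

\section{Introduction}

In a diagnostic classification model, the $Q$-matrix records which latent
attributes each item requires. \citet{LXY2011,LXY2013} proposed to learn it from
the responses. For each set of items, they compare the proportion of subjects
who answer the whole set positively with its value under a candidate model. The
model values are produced by a $T$-matrix, called saturated when every set of
items is used, and the estimator minimizes the sum of squared differences.
\citet{LXY2011} treat the DINA and DINO models, with slipping and guessing
probabilities either known or unknown. Their theorems concern a fixed test of
$m$ items as the number $N$ of subjects tends to infinity, and do not say how
large $N$ has to be.

Much of the later theory concerns identifiability. \citet{Chen2015} gave
sufficient conditions, \citet{GuXu2021} characterized joint identifiability of
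the $Q$-matrix and the DINA parameters, and \citet{LinXu2026} gave conditions
that do not require single-attribute items. \citet{GuXu2023} proved consistency
of a joint maximum likelihood estimator when both $N$ and $m$ grow. For the least
squares method, \citet{LXY2012} developed an implementation that uses only part
of the $T$-matrix. We know of no result that determines the sample size needed
by the saturated estimator. In \citet{LXY2011}, saturation is an assumption of
the theory, and the drawback discussed is its computational cost.

We show that saturation has an exponential statistical cost. Our first result
concerns known slipping and guessing probabilities. Under the regularity
conditions of Section \ref{SecCond}, the estimator misplaces a positive fraction
of the entries of $Q$ below one explicit exponential sample size, and recovers
$Q$ exactly above another. The two exponents coincide unless a single attribute
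outweighs all the others together. Our second result is an exponential lower
bound, for three or more attributes, when slipping and guessing probabilities
are fitted along with $Q$. Both results apply to every sequence of models that
meets the conditions, including those with independent attributes and many
repeated items. Hence the consistency of these estimators cannot be strengthened
to a polynomial sample size guarantee, even on tests for which $O(\log m)$
subjects determine $Q$.

The proofs rest on the observation that the criterion is a kernel distance, with
kernel $2^{x\cdot y}$ on response patterns. Minimum kernel distance estimators
are studied in general by \citet{Briol2019}, and the loss of power of kernel
tests in high dimensions by \citet{Ramdas2015}. In psychometrics, the advantages
of low-order margins in sparse tables are well known \citep{MOJ2005}. In a fixed
direction, our sampling error is a sum of random exponentials. Its two critical
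sample sizes are familiar from the random energy model
\citep{Derrida1981,BBM2005}, and the first also governs importance sampling
\citep{CD2018}. We borrow the tilting and truncation methods of that literature.
The additional work is to maximize the error over the $2^m$ directions available
to a candidate $Q$-matrix, and to decide when a candidate can profit from it.

Section \ref{SecMain} defines the estimators and states the results, and Section
\ref{SecDisc} discusses them. The theorems are proved in Section \ref{SecProof},
with the probability estimates deferred to the Appendix.

\section{Main results}\label{SecMain}

\subsection{Notation and model specification}

There are $k$ attributes and $m$ items, and $[m]=\{1,\dots,m\}$. A subject has an
unobserved profile $\bA\in\{0,1\}^k$, drawn from a distribution $\pp=(p_{\bA})$,
and gives responses $\RR=(R^1,\dots,R^m)\in\{0,1\}^m$. A subject with all $k$
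attributes is called a \emph{master}. The $m\times k$ binary matrix $Q$ has
$Q_{ij}=1$ when item $i$ requires attribute $j$.

In the DINA model, a subject is capable of an item if he or she has all of its
required attributes. In the DINO model, one required attribute is enough. Given
$\bA$, the responses are independent, and $R^i=1$ with probability $c_i$ for a
capable subject and $g_i$ otherwise. Thus $1-c_i$ and $g_i$ are the slipping and
guessing probabilities. We observe independent copies $\RR_1,\dots,\RR_N$.

Let $d(Q',Q)$ be the number of entries in which $Q'$ and $Q$ differ, minimized
over permutations of the columns. We write $Q'\sim Q$ when $d(Q',Q)=0$.

\subsection{Estimation of the $Q$-matrix}

For $\theta\in[0,1]^m$, let $\phi(\theta)=(\prod_{i\in F}\theta_i:F\subseteq[m])$,
and put
$$\alpha=\frac1N\sum_{r=1}^N\phi(\RR_r).$$
The saturated matrix $T_{c,g}(Q')$ has one column for each profile. That column
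is $\phi(\theta)$, where $\theta$ lists the positive response probabilities of
the profile under the DINA model with parameters $(Q',c,g)$. The criterion of
\citet{LXY2011} is
$$S_{c,g}(Q')=\min_{\pp'}|T_{c,g}(Q')\pp'-\alpha|,$$
where $\pp'$ ranges over probability vectors and $|\cdot|$ is the Euclidean norm.
We have added the row $F=\emptyset$, which contributes zero. The estimators for
known and for unknown item parameters are
$$\hat Q(c,g)=\arg\min_{Q'}S_{c,g}(Q'),\qquad
\hat Q_{\hat c,\hat g}=\arg\min_{Q'}\min_{c',g'\in[0,1]^m}S_{c',g'}(Q'),$$
with $Q'$ ranging over all $m\times k$ binary matrices. Our conclusions hold
simultaneously for all minimizers, so ties may be broken in any way.

The DINO estimators are defined in the same way. The event that all items in $F$
are answered positively is replaced by the event that at least one is.

\subsection{Theoretical properties}

\subsubsection{Notation}\label{SecCond}

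We fix $k\ge2$ and $\delta>0$ and let $m\to\infty$. The quantities $Q,c,g,\pp$ and
$N$ may depend on $m$, and we always assume $N\to\infty$. Give the items the
weights
$$\Delta_i=\frac12\log\frac{1+c_i^2}{1+g_i^2},\qquad
\Delta(B)=\sum_{i\in B}\Delta_i .$$
The following conditions will be used.
\begin{itemize}
\item[C1] $Q$ is complete, that is, each attribute has an item requiring it
alone. No row of $Q$ is zero, and each attribute is required by at least
$\delta m$ items.
\item[C2] $p_{\bA}\ge\delta$ for every profile $\bA$.
\item[C3] $\delta\le g_i$ and $g_i+\delta\le c_i\le1-\delta$ for every item.
\item[C4] $c_i\log\{(1+c_i)/(1+g_i)\}\ge\Delta_i+\delta$ for every item.
\item[C5] Each attribute has at least three items requiring it alone.
\end{itemize}
Condition C4 asks that the items discriminate moderately well. For small
$\delta$, it holds whenever $c_i-g_i\ge0.3$; see Lemma \ref{LemMom}.

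Let $B_j$ be the set of items requiring attribute $j$, and put
$$w^+=\max_j\Delta(B_j),\qquad
w^-=\max_j\min\Big\{\Delta(B_j),\ \Delta\Big(\bigcup_{l\ne j}B_l\Big)\Big\}.$$
Then $w^-=w^+$ unless some $B_j$ has greater weight than the union of the others.

For $x\in[0,1]^m$, define
\begin{align*}
I(x)&=\sum_i\Big\{x_i\log\frac{x_i}{c_i}+(1-x_i)\log\frac{1-x_i}{1-c_i}\Big\},\\
L(x)&=\sum_i\{x_i\log(1+c_i)-\log(1+c_i^2)\},\qquad
D(x)=\sum_i(1-x_i)\Delta_i .
\end{align*}
For $n\ge0$ and $w>0$, let
\begin{align*}
\eta_0(n)&=\max_{x:\,I(x)\le n}\big[L(x)+\tfrac12\{n-I(x)\}\big]-n,\\
\eta_1(n,w)&=\max_{x:\,I(x)\le n}\big[L(x)+\min\{D(x),w\}\big]-n,\\
n^*(w)&=\max\big\{n:\ \max\{\eta_0(n),\eta_1(n,w)\}\ge-w\big\}.
\end{align*}
Under C1--C3, both $n^*(w^-)$ and $n^*(w^+)$ lie between two positive multiples
of $m$; see Section \ref{SecLem}.

\subsubsection{Sample size results}

We begin with the DINA model and known item parameters.

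\begin{theorem}\label{ThmKnown}
Under the DINA model, assume C1--C3 and fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] If $\log N\ge(1+\varepsilon)n^*(w^+)$, then $P(\hat Q(c,g)\sim Q)\to1$.
\item[(ii)] If C4 also holds and $\log N\le(1-\varepsilon)n^*(w^-)$, then
$$P\{d(\hat Q(c,g),Q)>\gamma m\}\to1,$$
where $\gamma>0$ depends only on $k$ and $\delta$.
\end{itemize}
\end{theorem}

When $w^-=w^+$, the theorem locates the transition exactly on the exponential
scale. The threshold has a closed form as soon as $w$ is not too small.

\begin{proposition}\label{PropForm}
Assume C3. If $w\ge\sum_i\log\{(1+c_i)(1+c_i^2)/(1+2c_i^2+c_i^3)\}$, then
$$e^{n^*(w)}=e^{2w}\prod_{i=1}^m\frac{1+2c_i^2+c_i^3}{(1+c_i^2)^2}.$$
\end{proposition}

\paragraph{Illustrative example.}
Let all items have the same $c$ and $g$, and let each attribute be required by
$\omega m$ items. Then $w^-=w^+$. When Proposition \ref{PropForm} applies, the
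threshold sample size is
$$\left\{\frac{1+2c^2+c^3}{(1+c^2)^2}
\Big(\frac{1+c^2}{1+g^2}\Big)^{\omega}\right\}^{m+o(m)}.$$
For $(c,g)=(0.8,0.2)$ it applies whenever $\omega\ge1/4$. At $\omega=1/2$ the base
is about $1.304$. For the more accurate items $(c,g)=(0.9,0.1)$ and the same
$\omega$, the base rises to about $1.368$.

\medskip
We next turn to unknown item parameters.

\begin{theorem}\label{ThmUnknown}
Under the DINA model, assume C1--C3.
\begin{itemize}
\item[(i)] If C5 holds and $N/\prod_i(1+c_i)\to\infty$, then
$P(\hat Q_{\hat c,\hat g}\sim Q)\to1$.
\item[(ii)] If $k\ge3$, there are $\lambda,\gamma>0$, depending only on $k$ and
$\delta$, such that $N\le e^{\lambda m}$ implies
$P\{d(\hat Q_{\hat c,\hat g},Q)>\gamma m\}\to1$.
\end{itemize}
\end{theorem}

For comparison, let $\check Q$ be obtained by minimizing, over
$(Q',c',g',\pp')$, the largest absolute entry of $T_{c',g'}(Q')\pp'-\alpha$ among
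the rows with $|F|\le3k+1$. The next statement follows from standard
identifiability arguments. We include it to show that the lower bounds are not
due to a lack of information in the data.

\begin{proposition}\label{PropLog}
Under the DINA model, assume C1--C3 and C5. There is $C=C(k,\delta)$ such that
$N\ge C\log m$ implies $P(\check Q\sim Q)\to1$.
\end{proposition}

\begin{theorem}\label{ThmDINO}
Theorems \ref{ThmKnown} and \ref{ThmUnknown} and Proposition \ref{PropLog} hold
for the DINO model and its estimators, with $(c_i,g_i)$ replaced by
$(1-g_i,1-c_i)$ in all conditions and thresholds.
\end{theorem}

\begin{remark}
Condition C4 is used only for the smaller sample sizes. Without it, the proof of
Theorem \ref{ThmKnown}(ii) still covers
$n_1+\lambda m\le\log N\le(1-\varepsilon)n^*(w^-)$ for any fixed $\lambda>0$, where
$n_1$ is defined in Section \ref{SecLem}.
\end{remark}

\section{Discussions and implementation}\label{SecDisc}

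\paragraph{The source of the loss.}
The columns of a saturated $T$-matrix have very different lengths. The column for
masters is the longest, and it does not depend on $Q$. The column for subjects
who lack only attribute $j$ is shorter by the factor $e^{-\Delta(B_j)}$. The
criterion may therefore improve when attribute $j$ is discarded and its column of
$Q$ is used to fit sampling noise among the masters.

There are two ways to do this, and they correspond to $\eta_0$ and $\eta_1$. The
freed attribute can be attached to a single item on which the high scorers
happened to do badly. Alternatively, it can be attached to the items missed by
one very high scorer. In the proof of Theorem \ref{ThmUnknown}(ii), the true
matrix loses to one that simply records the answer sheets of the three best
subjects.

\paragraph{Computational issues.}
By the identity \eqref{kernel} below, the saturated criterion can be evaluated
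without forming its $2^m$ rows. The reason to omit rows is thus statistical.
\citet{LXY2011} suggest adding combinations when several matrices fit well. Our
results show that on a long test this should not be carried through to
saturation with equal weights.

\paragraph{Scope of the results.}
We do not determine the exact exponent when $w^-<w^+$ or when $c$ and $g$ are
fitted, and Theorem \ref{ThmUnknown}(ii) leaves out $k=2$. The lower bounds
concern the unrestricted, unweighted estimators defined above. They do not cover
the non-saturated implementation of \citet{LXY2012}, or searches that constrain
$Q'$ or $\pp'$.

\section{Proofs of the theorems}\label{SecProof}

We assume C1--C3 throughout. The positive constants $\kappa$ and $C$ depend only
on $k$ and $\delta$, and may change from line to line. We write $n=\log N$ and
$\bar\alpha=E\alpha$. ``With high probability'' means with probability tending to
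one.

\subsection{Preliminary results: propositions and lemmas}\label{SecLem}

\paragraph{Geometry.}
Since $\phi(\theta)=\bigotimes_i(1,\theta_i)$,
\begin{equation}\label{kernel}
\phi(\theta)\cdot\phi(\theta')=\prod_i(1+\theta_i\theta_i').
\end{equation}
Let $\langle\cdot,\cdot\rangle$ be the dot product divided by $\prod_i(1+c_i^2)$,
and let $\|\cdot\|$ be its norm. For $B\subseteq[m]$, let $\mu_B=\phi(\theta)$ with
$\theta_i=g_i$ on $B$ and $\theta_i=c_i$ off $B$. Put $e_B=\mu_B/\|\mu_B\|$. Then
$$\|\mu_B\|=e^{-\Delta(B)},\qquad \kappa\le\Delta_i\le1,\qquad
0\le\langle e_B,e_\emptyset\rangle\le e^{-\kappa|B|}.$$
Let $\cB(Q')$ be the family of unions of column supports of $Q'$, including
$\emptyset$. The columns of $T_{c,g}(Q')$ are the $\mu_B$ with $B\in\cB(Q')$. So
$\hat Q(c,g)$ minimizes $S(Q')$, the $\|\cdot\|$-distance from $\alpha$ to the
convex hull of these vectors.

\begin{lemma}\label{LemRiesz}
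Let $\cB$ be a family of at most $2^{k+1}$ subsets of $[m]$, and let
$h=\sum_{B\in\cB}t_Be_B$. Then $\max_B|t_B|\le C\|h\|$. Moreover, for every
vector $v$,
$$\|v-h\|^2\ge\|v\|^2-C\max_{B\in\cB}\langle v,e_B\rangle^2 .$$
\end{lemma}

\begin{proof}
Fix $B\in\cB$. For each other $B'\in\cB$, select an item in the symmetric
difference of $B$ and $B'$. At every item, the tensor factor of $e_B$ has one of
the directions $(1,c_i)$ and $(1,g_i)$. At the selected items, replace it by a
factor of the same length orthogonal to the other direction. The resulting unit
vector is orthogonal to all the $e_{B'}$. The sine of the angle between the two
directions is at least $\delta/2$, so its inner product with $e_B$ has absolute
value at least $(\delta/2)^{2^{k+1}}$. This proves the first claim. It follows
that $\langle v,h\rangle\le C\|h\|\max_B|\langle v,e_B\rangle|$, and minimizing
over $\|h\|$ gives the second.
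\end{proof}

Define
$$X_B(\RR)=\langle e_B,\phi(\RR)\rangle,\qquad
Y_B=\langle e_B,\alpha\rangle=\frac1N\sum_rX_B(\RR_r),\qquad Z_B=Y_B-EY_B .$$
Each $X_B$ is increasing in $\RR$. By \eqref{kernel},
\begin{equation}\label{XB}
X_B(\RR)=e^{L(\RR)}\prod_{i\in B}e^{\Delta_i}\frac{1+g_iR^i}{1+c_iR^i}.
\end{equation}
A factor in this product equals $e^{\Delta_i}$ if $R^i=0$. It is at most $1$ if
$R^i=1$, because $(1+\theta)/\sqrt{1+\theta^2}$ increases on $[0,1]$. Therefore
\begin{equation}\label{Xbound}
X_B(\RR)\le e^{L(\RR)+\min\{D(\RR),\Delta(B)\}},\qquad
X_B(\RR)=e^{L(\RR)+\Delta(B)}\ \text{ if $\RR$ vanishes on $B$}.
\end{equation}

\paragraph{The exponents.}
For $0\le s\le2$, let $P_s$ be the law of independent responses with means
$$x_i^{(s)}=\frac{c_i(1+c_i)^s}{1-c_i+c_i(1+c_i)^s}.$$
Thus $P_0$ is the law of a master's responses, and it stochastically dominates
the law under any other profile. Put $\psi(s)=\log E_0e^{sL(\RR)}$ and
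$n_s=I(x^{(s)})$. Then $dP_s/dP_0=e^{sL(\RR)-\psi(s)}$, and direct calculation
gives
\begin{equation}\label{tilt}
\begin{gathered}
\psi(s)=\max_x\{sL(x)-I(x)\}=sL(x^{(s)})-n_s,\qquad \psi(0)=\psi(1)=0,\\
\psi'(s)=L(x^{(s)}),\qquad \kappa m\le\psi''(s)\le Cm,\qquad
\frac{dn_s}{ds}=s\psi''(s),\qquad D(x^{(s)})\ge\kappa m .
\end{gathered}
\end{equation}
Let $s(n)$ solve $n_s=n$ if $n\le n_2$, and let $s(n)=2$ otherwise. If
$I(x)\le n$ and $0<s\le2$, then $\{n-I(x)\}/2\le\{n-I(x)\}/s$. Hence
\begin{equation}\label{dual}
\eta_0(n)\le\frac{\psi(s)+n}{s}-n,\qquad\text{with equality at $s=s(n)$,}
\end{equation}
and the maximum defining $\eta_0(n)$ is attained at $x^{(s(n))}$. In particular,
$\eta_0(n_1)=0$ and $\eta_1(n_1,w)\ge0$.

Both $\eta_0$ and $\eta_1$ are concave in $n$, since each maximizes a jointly
concave function over the convex set $\{(x,n):I(x)\le n\}$. As
$\Delta_i\le\log(1+c_i)$, the function $L+\min(D,w)$ is nondecreasing in $x$.
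With $\mathbf1=(1,\dots,1)$, we obtain
\begin{equation}\label{crude}
\eta_0(n)\le L(\mathbf1)-n/2,\qquad \eta_1(n,w)\le L(\mathbf1)-n .
\end{equation}
Thus $\kappa m\le n_1<n^*(w)\le2L(\mathbf1)+2w$.

Write $\eta=\max(\eta_0,\eta_1)$ and $n^*=n^*(w)$. Both functions are nonnegative
at $n_1$ and at most $-w$ at $n^*$, and one of them equals $-w$ there. Concavity
now gives
\begin{equation}\label{slope}
\eta(n)\le-wn/n^*\quad(n\ge n^*),\qquad
\eta(n)\ge-wn/n^*\quad(n_1\le n\le n^*).
\end{equation}

\begin{proof}[Proof of Proposition \ref{PropForm}]
We have $\psi(2)=\sum_i\log\{(1+2c_i^2+c_i^3)/(1+c_i^2)^2\}$, so the hypothesis
reads $w\ge L(\mathbf1)-\psi(2)$. Put $\bar n=\psi(2)+2w$. Then
$\bar n\ge2L(x^{(2)})-\psi(2)=n_2$. By \eqref{dual},
$\eta_0(n)=-w-(n-\bar n)/2$ for $n\ge\bar n$. By \eqref{crude},
$\eta_1(n,w)\le-w-(n-\bar n)$. Hence $n^*(w)=\bar n$.
\end{proof}

\paragraph{The sampling error.}
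The next three statements are proved in the Appendix.

\begin{lemma}\label{LemMom}
For all $B$ and $1\le s\le2$, we have $EX_B^s\le e^{\psi(s)-\kappa s|B|}$. Under
C4, this holds for $0<s\le2$, and also $\|\mu_{[m]}\|\le e^{L(c)-\delta m}$. If
$c_i-g_i\ge0.3$ for all $i$ and $\delta\le10^{-4}$, then C4 holds.
\end{lemma}

\begin{proposition}\label{PropNoise}
Write $\eta_0=\eta_0(n)$ and $M_B=N^{-1}\max_rX_B(\RR_r)$.
\begin{itemize}
\item[(a)] If $n\ge n_1$ and $s=s(n)$, then
$E|Z_B|^s\le8e^{s\eta_0-\kappa s|B|}$ for every $B$.
\item[(b)] If $n\ge n_1$, then with high probability, for all $B$ at once,
$$M_B-Cme^{\eta_0}\le Z_B\le Cm(e^{\eta_0}+M_B).$$
\item[(c)] If $n>n_2+m^{2/3}$, then $e^{-\eta_0}\max_iZ_{\{i\}}\to\infty$ in
probability.
\item[(d)] For any $N$, with high probability $Y_\emptyset\le1-\delta/2$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{PropExt}
\begin{itemize}
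\item[(a)] Let $n'=n+\sqrt m$. With high probability, every subject satisfies
$L(\RR_r)+\min\{D(\RR_r),w\}\le\eta_1(n',w)+n'$.
\item[(b)] Let $x$ be nonrandom with $I(x)\le n$. With high probability, some
subject satisfies $L(\RR_r)\ge L(x)-o(m)$ and $D(\RR_r)\ge D(x)-o(m)$.
\end{itemize}
\end{proposition}

\paragraph{Identification from low-order rows.}
We use the following case of the theorem of \citet{Kruskal1977}, in the manner of
\citet{AMR2009}. Suppose a three-way array is a sum of $J\ge2$ rank-one terms
whose three factor matrices have full column rank. Then every decomposition of
the array into at most $J$ rank-one terms consists of the same terms.

\begin{lemma}\label{LemId}
Assume C5 and $m>3k$. There is $\kappa>0$ with the following property. If
$c',g'\in[0,1]^m$, $\pp'$ is a probability vector, and all entries of
$T_{c',g'}(Q')\pp'-\bar\alpha$ with $|F|\le3k+1$ are at most $\kappa$ in absolute
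value, then $Q'\sim Q$.
\end{lemma}

\begin{proof}
Fix three disjoint identity submatrices of $Q$ and one further item $i$. Suppose
first that the two models give exactly the same distribution to these $3k+1$
items. Group the items by identity submatrix, adding $i$ to the third group.
Each factor matrix has rank $2^k$. Kruskal's theorem therefore gives a bijection
between the profiles of the two models that preserves the response probabilities
of these items.

A single-attribute item of $Q$ takes each of its two probabilities on half of the
profiles, so it is a single-attribute item of $Q'$ too. Items for different
attributes split the profiles differently. After permuting the columns of $Q'$,
the bijection therefore keeps or reverses each coordinate. An item's response
probability then depends on the same coordinates in both models. It is not
constant, so these coordinates form its row in both matrices. Hence the two
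submatrices are equivalent.

There are finitely many pairs of $(3k+1)\times k$ submatrices, and by C2 and C3
the parameters range over compact sets. The conclusion thus persists when the
entries differ by at most a small $\kappa$. The column permutation is fixed by an
identity submatrix, so it is the same for every $i$.
\end{proof}

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem \ref{ThmKnown}(i)]
Put $w=w^+$, $\sigma=e^{-w}$ and
$$\nu=\max_B|Z_B|\min(1,\|\mu_B\|/\sigma).$$
By \eqref{Xbound},
$X_B(\RR)\min(1,\|\mu_B\|/\sigma)\le e^{L(\RR)+\min\{D(\RR),w\}}$. Propositions
\ref{PropNoise}(b) and \ref{PropExt}(a), together with \eqref{slope} and
$w\ge\kappa m$, show that with high probability
$$\nu\le Cm\big(e^{\eta_0(n)}+e^{\eta_1(n',w)+\sqrt m}\big)
\le Cme^{\sqrt m-(1+\varepsilon)w}=o(\sigma).$$

Let $Q'$ be a minimizer, with fitted vector $f$. Write
$h=f-\bar\alpha=\sum t_Be_B$, summing over $\cB(Q)\cup\cB(Q')$. We have
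$|t_B|\le C\|h\|$ by Lemma \ref{LemRiesz}. Also $|t_B|\le\|\mu_B\|$, because the
mixing weights lie in $[0,1]$. Use the first bound when $\|\mu_B\|\ge\sigma$ and
the second otherwise. Since $\|\alpha-f\|\le\|\alpha-\bar\alpha\|$,
$$\|h\|^2\le2\sum t_BZ_B\le C\nu(\|h\|+\sigma).$$
Thus $\|h\|=o(\sigma)$. If some $B_j$ were missing from $\cB(Q')$, we would have
$|t_{B_j}|\ge\delta\sigma$, contradicting Lemma \ref{LemRiesz}.

So each $B_j$ is a union of column supports of $Q'$. One of these contains a
chosen item that requires only attribute $j$ under $Q$, and hence lies in no
other $B_l$. The $k$ columns so obtained are distinct and exhaust $Q'$. Each
$B_j$ therefore contains exactly one column support and equals it. Thus
$Q'\sim Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmKnown}(ii)]
Let $\gamma\le\delta/2$. Let $\cN$ consist of the sets that differ in at most
$\gamma m$ items from a nonempty member of $\cB(Q)$. Call $Q'$ \emph{close} if
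$d(Q',Q)\le\gamma m$. A close matrix has $\cB(Q')\subseteq\cN\cup\{\emptyset\}$.
Every member of $\cN$ has at least $\delta m/2$ items, and
$|\cN|\le2^ke^{H(\gamma)m}$, where the binary entropy $H(\gamma)$ tends to zero
with $\gamma$. Also $[m]\in\cB(Q)$, since $Q$ has no zero row.

We construct a matrix that fits better than every close matrix. A small constant
$\lambda>0$ will be fixed in Case 2, and $\gamma$ is chosen after it. By splitting
the sequence of models, we may assume that the same case and subcase apply for
all $m$.

\medskip\noindent\emph{Case 1: $n\ge n_1+\lambda m$.}
Put $w=w^-$, $\eta_0=\eta_0(n)$ and $\tau=\max(\eta_0,-w)$. By \eqref{tilt},
$\psi(1+t)\le tn_1+Ct^2m$ for $0\le t\le1$. Taking $t$ to be a small multiple of
$\lambda$ in \eqref{dual} gives
\begin{equation}\label{neg}
\eta_0\le-\kappa\lambda^2m .
\end{equation}
For small $\gamma$, summing Proposition \ref{PropNoise}(a) over
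$\cN\cup\{\emptyset\}$ shows that the largest $|Z_B|$ in this family is
$O_P(e^{\eta_0})$. Lemma \ref{LemRiesz}, with $v=\alpha-\bar\alpha$, yields
\begin{equation}\label{close1}
\min_{Q'\text{ close}}S(Q')^2\ge\|\alpha-\bar\alpha\|^2-O_P(e^{2\tau}).
\end{equation}

Let $j$ attain the maximum defining $w^-$, and put $B_0=\bigcup_{l\ne j}B_l$. For
a set $B$, let $Q^B$ be $Q$ with its $j$th column support replaced by $B$. We
build a fitted vector $f$ for $Q^B$. Keep the true weights of all profiles that
have attribute $j$. The remaining mass is at least $\delta$. Put an amount
$t\le\delta$ of it on $\mu_B$ and the rest on $\mu_{B_0}$.

Then $f-\bar\alpha=t\mu_B+h$. Here $h$ is a combination of true columns of norm at
most $e^{-w}$, with coefficients of total absolute value at most $2$. Hence
$\|h\|\le2e^{-w}$ and $\langle h,\alpha-\bar\alpha\rangle=O_P(e^{2\tau})$,
uniformly in $t$ and $B$. With $u=t\|\mu_B\|$,
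$$S(Q^B)^2\le\|\alpha-\bar\alpha\|^2+2u^2-2uZ_B+O_P(e^{2\tau}).$$
If $Z_B>0$, take $u=\min(Z_B/2,\delta\|\mu_B\|)$, so that $2u^2-2uZ_B\le-uZ_B$. In
view of \eqref{close1}, it is enough to find a random set $B$ with $Z_B>0$ and
\begin{equation}\label{goal}
e^{-2\tau}Z_B\min(Z_B,\|\mu_B\|)\to\infty\quad\text{in probability.}
\end{equation}

One way to obtain \eqref{goal} is to find $x$ with $I(x)\le n$ and a constant
$a>0$ such that, with $\ell=\min\{D(x),w\}$,
\begin{equation}\label{single}
L(x)-n+\ell\ge\tau+am,\qquad L(x)-n\ge2\tau+am .
\end{equation}
Indeed, take the subject given by Proposition \ref{PropExt}(b). Among the items
that this subject misses, choose $B$ with $\Delta(B)=\ell+o(m)$. By
\eqref{Xbound}, $M_B\ge e^{L(x)-n+\ell-o(m)}$. The first inequality in
\eqref{single} and Proposition \ref{PropNoise}(b) give $Z_B\ge M_B/2$. The two
inequalities then imply \eqref{goal}. There are three subcases.
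\begin{itemize}
\item[1a.] $\eta_0\le-(1-\varepsilon/3)w$. By \eqref{slope},
$\eta_1(n,w)\ge-(1-\varepsilon)w$. Let $x$ attain $\eta_1(n,w)$. Then
$L(x)-n+\ell\ge-(1-\varepsilon)w$ and $L(x)-n\ge-(2-\varepsilon)w$, while
$\tau\le-(1-\varepsilon/3)w$. Since $w\ge\kappa m$, \eqref{single} holds.
\item[1b.] $\eta_0>-(1-\varepsilon/3)w$ and $n\le n_2+m^{2/3}$. Now $\tau=\eta_0$.
For $x=x^{(s(n))}$, we have $L(x)-n\ge\eta_0-m^{2/3}$ and $\ell\ge\kappa m$.
Together with \eqref{neg}, this gives \eqref{single}.
\item[1c.] $\eta_0>-(1-\varepsilon/3)w$ and $n>n_2+m^{2/3}$. Again $\tau=\eta_0$.
Take the singleton $B$ with the largest $Z_B$. As $\|\mu_B\|\ge e^{-1}$,
\eqref{goal} follows from Proposition \ref{PropNoise}(c) and \eqref{neg}.
\end{itemize}

\noindent\emph{Case 2: $n<n_1+\lambda m$.}
The constants $\kappa$ and $C$ below do not depend on $\lambda$. Put
$s=s(\min(n,n_1))\in[0,1]$ and $\zeta=L(x^{(s)})-n$. The function
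$L(x^{(s)})-n_s$ has derivative $(1-s)\psi''(s)$, so it increases from $L(c)$ to
$0$ on $[0,1]$. Thus $L(c)-\lambda m\le\zeta\le0$. Writing $b=\mu_{[m]}$, Lemma
\ref{LemMom} gives
\begin{equation}\label{bottom}
\|b\|\le e^{\zeta+\lambda m-\delta m}.
\end{equation}

Let $s'=\max(s,\lambda)\le1$. By \eqref{tilt},
$$\frac{\psi(s')+n}{s'}-n=L(x^{(s')})-n+\frac{n-n_{s'}}{s'}\le\zeta+C\lambda m .$$
Here we used $n\le n_{s'}$ when $n\le n_1$, and $s'=1$ otherwise. Subadditivity of
$t\mapsto t^{s'}$ and Lemma \ref{LemMom} give
$$EY_B^{s'}\le N^{1-s'}EX_B^{s'}\le\exp\{s'(\zeta+C\lambda m-\kappa|B|)\}.$$
Choose $\gamma$ so that $H(\gamma)$ is at most a small multiple of $\lambda$. By
Markov's inequality and a union bound, with high probability
\begin{equation}\label{Ybound}
Y_\emptyset\le e^{\zeta+C\lambda m},\qquad
\max_{B\in\cN}Y_B\le e^{\zeta+C\lambda m-\kappa m}.
\end{equation}

By Proposition \ref{PropNoise}(d), we may also assume
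$y:=Y_\emptyset\le1-\delta/2$. Put $f_0=y\mu_\emptyset+(1-y)b$ and $v=\alpha-f_0$.
Then $|\langle v,e_\emptyset\rangle|\le\|b\|$, and
$|\langle v,e_B\rangle|\le Y_B+ye^{-\kappa m}+\|b\|$ for $B\in\cN$. By
\eqref{bottom} and \eqref{Ybound}, all these quantities are at most
$3e^{\zeta+C\lambda m-\kappa m}$. Lemma \ref{LemRiesz} gives
\begin{equation}\label{close2}
\min_{Q'\text{ close}}S(Q')^2\ge\|v\|^2-Ce^{2\zeta+C\lambda m-\kappa m}.
\end{equation}

Apply Proposition \ref{PropExt}(b) to $x^{(s)}$, and recall that
$D(x^{(s)})\ge\kappa m$. For small $\lambda$, the resulting subject misses a set $B$
of items with $\Delta(B)=\sqrt\lambda\,m+O(1)$. By \eqref{Xbound},
$Y_B\ge e^{\zeta+\sqrt\lambda\,m-o(m)}$. For small $\lambda$, this is exponentially
larger than each of $y$, $\|b\|$, $|\langle v,e_{[m]}\rangle|$ and $e^\zeta$. Since
$0\le b\le\mu_B$ entrywise,
$$\langle v,\mu_B-b\rangle
\ge\|\mu_B\|\big(Y_B-y-\|b\|-|\langle v,e_{[m]}\rangle|\big)
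\ge\|\mu_B\|e^\zeta,\qquad \|\mu_B-b\|\le\|\mu_B\|\le1 .$$
Let $Q''$ have first column support $B$ and all other column supports $[m]$. With
$t=\delta e^\zeta/2\le1-y$, the vector $f_0+t(\mu_B-b)$ is a feasible fit for
$Q''$. Therefore
$$S(Q'')^2\le\|v\|^2+t^2\|\mu_B\|^2-2t\|\mu_B\|e^\zeta
\le\|v\|^2-\kappa e^{2\zeta-\sqrt\lambda\,m}.$$
For a sufficiently small $\lambda=\lambda(k,\delta)$, this is eventually below the
right side of \eqref{close2}.

In both cases, with high probability no close matrix is a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUnknown}]
We return to the ordinary dot product. For (i), \eqref{kernel} gives
$$E|\alpha-\bar\alpha|^2\le N^{-1}E|\phi(\RR)|^2\le N^{-1}\prod_i(1+c_i)\to0 .$$
Every optimal fitted vector is within $2|\alpha-\bar\alpha|$ of $\bar\alpha$, so
Lemma \ref{LemId} applies.

For (ii), some set $G$ of at least $2^{-k}m$ items shares a single row of $Q$. Put
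$\gamma=2^{-k-2}\delta^2$. Given the profiles of two subjects, each item is
answered positively by the first and negatively by the second with probability at
least $\delta^2$. By Hoeffding's inequality, if $N\le e^{\lambda m}$ with $\lambda$
small, the following hold with high probability.
\begin{itemize}
\item For every ordered pair of distinct subjects, at least $2\gamma m$ items of
$G$ are answered positively by the first and negatively by the second.
\item Every total score is at most $\sum_ic_i+\sqrt\lambda\,m$, and at least three
masters score at least $\sum_ic_i-\sqrt\lambda\,m$.
\end{itemize}
Number the subjects by decreasing score. Write $\phi(\RR_r)/N=a_ru_r$ with
$|u_r|=1$, so that $\alpha=\sum_ra_ru_r$ and
$a_3^2\ge2^{-2\sqrt\lambda\,m}a_1^2$. Put $V=\sum_{r\ge3}a_r^2$ and
$\vartheta=\{\cos(\pi/8)\}^{\gamma m}$. For $r\ne r'$, we have
$0\le u_r\cdot u_{r'}\le2^{-\gamma m}\le\vartheta$.

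Let $d(Q',Q)\le\gamma m$, and let $c',g'$ be arbitrary. Write $v_{\bA}$ for the
columns of $T_{c',g'}(Q')$ scaled to unit length. Call subject $r$ \emph{matched}
if $v_{\bA}\cdot u_r>\vartheta$ for some $\bA$. We claim that at most two subjects
are matched.

After removing at most $\gamma m$ items from $G$, the remaining set $G'$ shares one
row of $Q'$. Suppose three subjects were matched. Then two of them, $r$ and $r'$,
would be matched to profiles $\bA$ and $\bA'$ with the same capability for that
row. These subjects disagree on at least $\gamma m$ items of $G'$. At each such
item, $v_{\bA}$ and $v_{\bA'}$ have the same tensor factor, whereas the factors of
$u_r$ and $u_{r'}$ make an angle $\pi/4$. Since
$\cos t\cos(\pi/4-t)\le\cos^2(\pi/8)$, we obtain
$(v_{\bA}\cdot u_r)(v_{\bA'}\cdot u_{r'})\le\vartheta^2$. This is a contradiction.

Let $z$ be the sum of $a_ru_r$ over the unmatched subjects. All vectors involved
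are nonnegative, so $\alpha\cdot z\ge|z|^2\ge V$. Consider a fitted vector
$f=T_{c',g'}(Q')\pp'$. If $|f|>2|\alpha|$, then $|\alpha-f|^2\ge V$. Otherwise each
of the $2^k$ summands of $f$ has length at most $2Na_1$, and
$f\cdot z\le CN^2a_1^2\vartheta$. Since
$|\alpha-f|^2\ge2(\alpha-f)\cdot z-|z|^2$, in either case
\begin{equation}\label{close3}
|\alpha-f|^2\ge V-CN^2a_1^2\vartheta .
\end{equation}

Now take $c'=\mathbf1$ and $g'=\mathbf0$. Let the first three columns of $Q''$
mark the items missed by subjects $1$, $2$ and $3$, and let its other columns be
zero. For $r\le3$, the profile lacking only attribute $r$ has column
$\phi(\RR_r)$. Give it weight $1/N$. Put the remaining weight on the zero profile,
whose column has length at most $2^{-\gamma m}Na_1\le Na_1\vartheta$. Then
$$S_{\mathbf1,\mathbf0}(Q'')^2
\le\Big(\Big|\sum_{r\ge4}a_ru_r\Big|+Na_1\vartheta\Big)^2
\le V-a_3^2+CN^2a_1^2\vartheta .$$
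For small $\lambda$, we have $N^2\vartheta=o(2^{-2\sqrt\lambda\,m})$. The last bound
is then below \eqref{close3}, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropLog}]
Take $\kappa$ from Lemma \ref{LemId}. By Hoeffding's inequality, all entries of
$\alpha-\bar\alpha$ with $|F|\le3k+1$ are at most $\kappa/2$ in absolute value,
except with probability at most $2m^{3k+1}e^{-N\kappa^2/2}$. On that event, every
minimizer satisfies the hypothesis of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDINO}]
We use the duality of \citet{LXY2011}. If $(\bA,\RR)$ follows the DINO model with
$(Q,c,g)$, then $(\mathbf1-\bA,\mathbf1-\RR)$ follows the DINA model with
$(Q,\mathbf1-g,\mathbf1-c)$. The event that some response in $F$ is positive is
the complement of the event that all reversed responses in $F$ are positive. Each
DINO residual is therefore the negative of the corresponding DINA residual, and
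the estimators coincide.
\end{proof}

\appendix
\section{Technical proofs}

\begin{proof}[Proof of Lemma \ref{LemMom}]
By monotonicity, $EX_B^s\le E_0X_B^s$. Fix an item, drop its index, and let $R$ be
Bernoulli with mean $c$. Put
$$F_s(\theta)=s^{-1}\log E(1+\theta R)^s-\tfrac12\log(1+\theta^2).$$
The moment bound follows once $F_s(c)-F_s(g)\ge\kappa$. For $s\ge1$ and
$\theta\le c$,
$$F_s'(\theta)=\frac1{1+\theta}\cdot\frac{c(1+\theta)^s}{1-c+c(1+\theta)^s}
-\frac\theta{1+\theta^2}
\ge\frac c{1+c\theta}-\frac\theta{1+\theta^2}\ge\frac{c-\theta}4 .$$
Thus $F_s(c)-F_s(g)\ge\delta^2/8$.

Put $F_0(\theta)=c\log(1+\theta)-\frac12\log(1+\theta^2)$. Condition C4 says that
$F_0(c)-F_0(g)\ge\delta$. For every $s>0$, the difference
$F_s(\theta)-F_0(\theta)=s^{-1}\log Ee^{s(R-c)\log(1+\theta)}$ is nondecreasing in
$\theta\ge0$, because $R-c$ is centered. So C4 gives $F_s(c)-F_s(g)\ge\delta$.

Next,
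$$F_0'(\theta)=\frac{c-\theta-(1-c)\theta^2}{(1+\theta)(1+\theta^2)}$$
has a decreasing numerator. Hence C4 forces $F_0'(g)>0$, that is,
$c>g(1+g)/(1+g^2)$. The function $(1+t)\log(1+t)/t$ is increasing, and comparing
its values at $g$ and $g^2$ gives $c\log(1+g)\ge\log(1+g^2)$. The contribution of
the item to $L(c)+\Delta([m])$ is therefore
$$\{F_0(c)-F_0(g)\}+\{c\log(1+g)-\log(1+g^2)\}\ge\delta .$$
This is the bound on $\|\mu_{[m]}\|$.

Finally, suppose $c-g\ge0.3$. The numerator of $F_0'$ has average at least
$(c-g)/2-(1-c)c^2\ge0.15-4/27>0$ on $[g,c]$. The reciprocal of the denominator is
also decreasing, and it is at least $1/4$. Chebyshev's integral inequality gives
$F_0(c)-F_0(g)\ge0.3(0.15-4/27)/4>10^{-4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropNoise}]
(a) For independent centered variables $\xi_r$ and $1\le s\le2$, the inequality of
\citet{vBE1965} states that $E|\sum\xi_r|^s\le2\sum E|\xi_r|^s$. Hence
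$E|Z_B|^s\le8N^{1-s}EX_B^s$. Now use Lemma \ref{LemMom} and \eqref{dual}.

(b) Let $s=s(n)$ and $t=Ne^{\eta_0}$. Then $NEX_B^s\le t^s$, and so
$$NP(X_B>t)\le1,\qquad NE(X_B;X_B>t)\le t,\qquad NE(X_B^2;X_B\le t)\le t^2 .$$
By Bernstein's inequality, the sum of those $X_B(\RR_r)$ that are at most $t$ is
within $3mt$ of its mean, except with probability $2e^{-2m}$. The number of terms
exceeding $t$ is at most $3m$, except with probability $1/(3m)!$. With high
probability, both statements hold for all $2^m$ sets $B$. The terms exceeding $t$
then have a sum between $NM_B-t$ and $3mNM_B$, and the mean of that sum lies in
$[0,t]$. Dividing by $N$ proves (b).

(c) Here $e^{2\eta_0}=e^{\psi(2)}/N$. Fix $J$, and let
$U=e^{-\psi(2)/2}(X_{\{i\}}(\RR))_{i\le J}$. Then
$$e^{-\eta_0}(Z_{\{i\}})_{i\le J}=N^{-1/2}\sum_r(U_r-EU).$$
By Lemma \ref{LemMom} and $\psi(2)\ge\kappa m$, we have $EU\to0$, and each
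coordinate of $U$ has second moment at most $1$. By \eqref{XB},
$X_{\{i\}}=X_\emptyset W_i$ with $W_i=e^{\Delta_i}(1+g_iR^i)/(1+c_iR^i)$. Under
$P_2$, the $W_i$ are bounded and independent, with variances at least $\kappa$.
Keeping only the masters gives $EUU^\top\succeq\delta E_2WW^\top$. So all
eigenvalues of $EUU^\top$ are at least $\kappa$, uniformly in $J$.

For any fixed $a>0$, monotonicity and \eqref{tilt} give
$$e^{-\psi(2)}E\big(X_\emptyset^2;\,X_\emptyset^2>aNe^{\psi(2)}\big)
\le P_2\big\{2L(\RR)-2L(x^{(2)})>n-n_2+\log a\big\}.$$
The right side tends to zero by Chebyshev's inequality, so Lindeberg's condition
holds. Every subsequential limit of $e^{-\eta_0}(Z_{\{i\}})_{i\le J}$ thus has the
form $\sqrt\kappa\,\xi+\xi'$. Here $\xi$ is standard normal in $\mathbb R^J$, and
$\xi'$ is an independent centered normal vector with variances at most $1$.
Evaluate this vector at the index maximizing $\xi_i$. The result tends to infinity
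in probability as $J\to\infty$, uniformly over the possible limits. This proves
(c).

(d) Every column other than that of the masters has norm at most $e^{-\kappa m}$,
so $EY_\emptyset\le1-\delta+o(1)$. Under $P_1$, the Berry--Esseen theorem shows that
$L(\RR)$ falls in any unit interval with probability at most $C/\sqrt m$. For
fixed $a>0$, it follows that
$$NP(X_\emptyset>aN)\le E_1(N/X_\emptyset;\,X_\emptyset>aN)
\le\frac C{a\sqrt m}\sum_{l\ge0}e^{-l}\to0 .$$
So with high probability, $Y_\emptyset$ is unchanged when the terms above $aN$ are
replaced by zero. The modified average has mean at most $EY_\emptyset$ and variance
at most $a$. Hence $\limsup P(Y_\emptyset>1-\delta/2)\le4a/\delta^2$. Let $a\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropExt}]
(a) Let $K$ be the set of $x\in[0,1]^m$ with
$L(x)+\min\{D(x),w\}>\eta_1(n',w)+n'$. It is convex and increasing, and $I>n'$ on
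$K$. Suppose $P_0(\RR\in K)>0$. The relative entropy of $P_0(\cdot\mid\RR\in K)$
with respect to $P_0$ equals $-\log P_0(\RR\in K)$. As $P_0$ is a product measure,
it is at least the sum of the marginal relative entropies, which is
$I(E_0[\RR\mid\RR\in K])$. This conditional mean lies in $K$. Hence
$$NP(\RR\in K)\le NP_0(\RR\in K)\le e^{n-n'}\to0 .$$

(b) If $n\le m^{3/4}$, Pinsker's inequality gives
$\sum_i|x_i-c_i|\le\sqrt{mn/2}=o(m)$. Since $N\to\infty$, with high probability
there is a master in the sample, and the first master has the required property.

Otherwise, put $a=m^{-1/24}$ and $x'=(1-a)x+ac$. Then $I(x')\le(1-a)n$, and the
values of $L$ and $D$ at $x'$ are within $o(m)$ of those at $x$. Let $P'$ be the
product law with means $x'$. Under $P'$, the variables $L(\RR)$, $D(\RR)$ and
$\log(dP'/dP_0)$ have means $L(x')$, $D(x')$ and $I(x')$, and variances at most
$Cm$. For large $m$, all three are within $m^{2/3}$ of their means with
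$P'$-probability at least $1/2$. This event has $P_0$-probability at least
$\frac12e^{-I(x')-m^{2/3}}$. The number of subjects who are masters and realize it
is binomial, with mean at least
$$\tfrac12\delta e^{an-m^{2/3}}\ge\tfrac12\delta e^{m^{17/24}-m^{2/3}}\to\infty .$$
With high probability this number is positive.
\end{proof}

\end{document}
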